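# Optimal Redundancy and the Least Mean-Square Error at High SNR in a Non-AWGN Model for Phase Retrieval

Claude

*Autonomous unpublished manuscript*

***Abstract*—We minimize the mean-square error in the model $y_k=|\langle x,f_k\rangle+\mu_k|^2$, $\mu_k\sim\mathbb{C}\mathcal N(0,\rho^2)$, over all estimators and all frames for $\mathbb C^n$ with upper frame bound at most one. The signal is white Gaussian with signal-to-noise ratio $s$. When first $n\to\infty$ and then $s\to\infty$, the least error is $n\rho^2\big(2+(1+o(1))\sqrt{2\log s/s}\big)$. It is attained at the finite redundancy $\sqrt{8s/\log s}$. We obtain the corresponding expansion under any bound on the redundancy that tends to infinity. For fixed redundancy $r>4$ and large $n$, we also determine the best worst-case Cramer-Rao bound in the small-noise limit to within a factor $9/8$.**

## I. Introduction

Phase retrieval asks for a vector $x\in\mathbb C^n$, $n\ge2$, given the magnitudes of its coefficients in a frame $\mathcal F=\{f_1,\dots,f_m\}$ of nonzero vectors. We study the model in which noise enters before the magnitude is taken:

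$$y_k=|\langle x,f_k\rangle+\mu_k|^2,\qquad 1\le k\le m, \tag{1.1}$$

with $\mu_k$ i.i.d. $\mathbb C\mathcal N(0,\rho^2)$. Errors are measured by $d(\hat x,x)=\min_\varphi\|\hat x-e^{i\varphi}x\|$. We call $\mathcal F$ *admissible* if

$$\sum_{k=1}^m|\langle x,f_k\rangle|^2\le\|x\|^2\quad\text{for all }x, \tag{1.2}$$

so that the instrument does not amplify the signal. If the phases were observed, linear reconstruction from a Parseval frame would have error $n\rho^2$, whatever the value of $m$.

Balan [2] computed the Fisher information matrix and the Cramer-Rao lower bound (CRLB) of (1.1) for a given frame. The additive noise model was treated in [3], [4]. These formulas raise a design question: how small can the error be made, and by which frames? Let $x\sim\mathbb C\mathcal N(0,s\rho^2I)$ and put

$$\mathcal E_n(r,s)=\inf\ \frac{\mathbb E\,d(\hat x,x)^2}{n\rho^2}. \tag{1.3}$$

The infimum runs over all admissible frames with $m\le rn$ and all estimators, biased or not. The value $r=\infty$ is allowed. Set

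$$r_*=\sqrt{8s/\log s},\qquad \bar r=\min(r,r_*).$$

Our main result, Theorem 5.1, says that when first $n\to\infty$ and then $r,s\to\infty$,

$$\mathcal E_n(r,s)=2+(2+o(1))\left(\frac1{\bar r}+\frac{\bar r}{r_*^2}\right). \tag{1.4}$$

In particular the optimum over frames of all sizes is

$$2+(1+o(1))\sqrt{2\log s/s}. \tag{1.5}$$

The two corrections in (1.4) have different causes. With few vectors, no frame can spread its information evenly for a typical signal. With many vectors, more coefficients fall near the noise level, where a magnitude is less informative. Every frame attaining (1.5) has almost all its energy in vectors of squared norm about $1/r_*$ (Corollary 5.2).

The leading factor 2 is known: it is the trace bound of Gill and Massar [8] for quantum state estimation. Zhu and Hayashi [16] showed that no measurement with finitely many outcomes spreads its Fisher information evenly at all pure states. Our lower bound quantifies this obstruction. Uniform Fisher information and stability bounds for projective designs and for random bases appear in [15] and [10]. Asymptotic Bayes errors for given random ensembles are studied in [5], [11]. These works do not optimize the error over all frames.

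The converse combines the van Trees inequality of Gill and Levit [7] with an estimate in the spirit of the Welch bound [14]. A signal-dependent test field is needed, because averaging the Fisher matrix over $x$ removes the term $1/\bar r$. The estimator takes three Gauss-Newton steps, each on fresh measurements, a device used for alternating minimization in [13].

In Section VI we fix the redundancy $r>4$. As $n\to\infty$, the best worst-case small-noise CRLB lies between $2r/(r-1)$ and $2(r-1)/(r-2)$, in units of $n\rho^2$. We do not close this gap.

## II. The Fisher Information Matrix

By rescaling we take $\rho=1$. We regard $\mathbb C^n$ as a real space with scalar product $(v,v')=\mathrm{Re}\langle v,v'\rangle$. We write $\mathrm{tr}$ for the real trace, $\mathrm{Tr}$ for the complex trace and $\|\cdot\|_F$ for the Frobenius norm. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise. $X$ is an exponential random variable of mean one. Put

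$$z_k=\langle x,f_k\rangle,\qquad u_k=z_k/|z_k|,\qquad \ell_k=\|f_k\|^2 .$$

For an admissible frame, $\ell_k\le1$ and $\sum\ell_k\le n$.

Complex numbers $c_k$ with $|c_k|\le1$ define a real symmetric operator $Q$ by

$$(Qv,v)=\sum_k\big(\mathrm{Re}\,\overline{c_k}\langle v,f_k\rangle\big)^2. \tag{2.6}$$

It splits into a linear and an antilinear part:

$$2Q=S+\mathcal M,\quad S=\sum_k|c_k|^2f_kf_k^*,\quad \mathcal Mv=M\bar v,\quad M=\sum_kc_k^2f_kf_k^T. \tag{2.7}$$

For an admissible frame, $0\le S\le I$ and $\|M\|\le1$. Antilinear operators have real trace zero. By [2, Theorem 2.3], the Fisher information matrix of (1.1) is

$$\mathbb I(x)=2Q,\qquad c_k=\sqrt{w(|z_k|^2)}\,u_k. \tag{2.8}$$

Here $2w(a)=4G_2(a)$, in the notation of [2], is the Fisher information about $\nu$ in one observation $|\nu+\mu|$ at $\nu=\sqrt a$.

We need the second-order behavior of $w$, and of the mean and variance

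$$g(\zeta)=\mathbb E|\zeta+\mu|,\qquad \sigma^2(\zeta)=\mathrm{Var}\,|\zeta+\mu|,\qquad \mu\sim\mathbb C\mathcal N(0,1).$$

We write $g'(\zeta)\in\mathbb C$ for the gradient of $g$.

*Lemma 2.1:*

1. The function $w$ is continuous, $0\le w<1$, and $1-w(a)\sim1/(4a)$ as $a\to\infty$.
2. We have $|g'|\le1$ and $\sigma^2\le1/2$. As $|\zeta|\to\infty$,
$$1-|g'(\zeta)|^2\sim\frac1{2|\zeta|^2},\qquad 1-2\sigma^2(\zeta)\sim\frac1{4|\zeta|^2}.$$
3. For all $\zeta$ and all $\zeta_0\ne0$,
$$|g'(\zeta)-g'(\zeta_0)|\le C\min\{1,|\zeta-\zeta_0|/|\zeta_0|\}. \tag{2.9}$$

*Proof.* Let $R=|\sqrt a+\mu|$. The score of $R$ is $\mathbb E[2\,\mathrm{Re}\,\mu\mid R]$, so $1-w(a)=2\,\mathbb E\,\mathrm{Var}(\mathrm{Re}\,\mu\mid R)>0$. Given $R$, the argument $\theta$ of $\sqrt a+\mu$ has density proportional to $e^{b\cos\theta}$, where $b=2\sqrt aR$. If $V(b)$ is the variance of $\cos\theta$ under this density, then

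$$a(1-w(a))=\tfrac12\,\mathbb E[b^2V(b)].$$

By Laplace's method, $b^2V(b)$ is bounded and tends to $1/2$. This proves the first statement.

The bounds in the second statement follow from the Lipschitz property of $|\cdot|$ and the Gaussian Poincaré inequality. With $\nu=|\zeta|$,

$$g=\tfrac{\sqrt\pi}2\,{}_1F_1(-\tfrac12;1;-\nu^2),\qquad |g'|=\tfrac{\sqrt\pi}2\,\nu\,{}_1F_1(\tfrac12;2;-\nu^2).$$

By [1, (13.5.1)], $g=\nu+\frac1{4\nu}+\frac1{32\nu^3}+O(\nu^{-5})$ and $|g'|=1-\frac1{4\nu^2}+O(\nu^{-4})$. Since $\sigma^2=\nu^2+1-g^2$, the asymptotics follow.

Finally, the Hessian of $g$ has norm at most $\mathbb E|\zeta+\mu|^{-1}\le C/(1+|\zeta|)$. This gives (2.9). □

If $h$ is bounded and $h(t)\sim\gamma/t$ with $\gamma>0$, direct integration gives

$$\mathbb E\,h(aX)\sim\gamma\frac{\log a}a,\qquad \mathbb E\,h(aX)^2=O(1/a)\qquad(a\to\infty). \tag{2.10}$$

The next lemma is the source of the term $1/\bar r$. Let $\Pi$ be the real orthogonal projection onto the complement of $ix$.

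*Lemma 2.2:* Let $\mathcal F$ be admissible and $x\sim\mathbb C\mathcal N(0,sI)$. Let $0\le\chi\le\omega\le1$ be measurable functions, and let $Q$ be given by (2.6) with $c_k=\sqrt{\omega(|z_k|^2)}\,u_k$. Define

$$N=\sum_k\chi(|z_k|^2)u_k^2f_kf_k^T,\qquad Yv=v-N\bar v.$$

Then $\|Y\|\le2$, $\mathrm{tr}(\Pi Y)\ge2n-2$, and

$$\mathbb E\,\mathrm{tr}(YQY)\le\sum_k\Big(\ell_k\,\mathbb E\,\omega(s\ell_kX)-\ell_k^2\,\mathbb E\,\chi(s\ell_kX)^2\Big). \tag{2.11}$$

*Proof.* The operator $Y$ is real symmetric, $\|N\|\le1$, and $\mathrm{tr}\,Y=2n$. This gives the first two claims.

Write $\chi_k,\omega_k$ for the values at $|z_k|^2$. Expand $\mathrm{tr}(Y^2Q)$ using (2.7), discard the antilinear terms, and use $S\le I$. We get

$$\mathrm{tr}(YQY)\le\mathrm{Tr}\,S-\mathrm{Re}\,\mathrm{Tr}\big(N(2M-N)^*\big).$$

The subtracted term equals

$$\sum_{k,l}\chi_k(2\omega_l-\chi_l)\,|\langle f_k,f_l\rangle|^2\cos2\theta_{kl},\qquad \theta_{kl}=\arg\big(z_k\overline{z_l}\langle f_k,f_l\rangle\big).$$

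Pairs of orthogonal vectors contribute zero. For parallel vectors $\theta_{kl}=0$. For every other pair, the Gaussian density of $(z_k,z_l)$ shows that, given $|z_k|$ and $|z_l|$, the angle $\theta_{kl}$ has density proportional to $e^{b\cos\theta}$ for some $b\ge0$. The conditional mean of $\cos2\theta_{kl}$ is then $I_2(b)/I_0(b)\ge0$.

Thus every term has nonnegative expectation. Keep only the terms $k=l$, which are at least $\ell_k^2\chi_k^2$. □

## III. A Lower Bound for All Frames and Estimators

Put $a_0=\sup_aa(1-w(a))$, which is finite by Lemma 2.1. From now on $\chi(a)=(1-a_0/a)_+$, so that $0\le\chi\le w$. Define

$$L(\ell)=1-\mathbb E\,w(s\ell X)+\ell\,\mathbb E\,\chi(s\ell X)^2,\qquad \delta(\mathcal F)=1-\frac1n\sum_k\ell_k+\frac1n\sum_k\ell_kL(\ell_k). \tag{3.12}$$

With $\omega=w$, the right side of (2.11) is $n(1-\delta(\mathcal F))$.

*Theorem 3.1:* Let $s\ge2$ and $x\sim\mathbb C\mathcal N(0,sI)$. For every admissible frame and every estimator,

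$$\frac{\mathbb E\,d(\hat x,x)^2}n\ge\frac{2(1-1/n)^2}{1-\delta(\mathcal F)+4/n+C\log s/s}. \tag{3.13}$$

*Proof.* Let $\psi(x)=xx^*/(\sqrt2\|x\|)$, with $\psi(0)=0$. It takes values in the Hermitian matrices with the Frobenius norm. Suppose $\|x\|=p$, $\|x'\|=p'$ and $|\langle x,x'\rangle|=pp't$. Then

$$2d(x,x')^2-2\|\psi(x)-\psi(x')\|_F^2=(p-p')^2+2pp'(1-t)^2\ge0.$$

So it suffices to bound the error of an estimator $\hat\psi$ of $\psi(x)$. By truncation and dominated convergence we may assume that $\hat\psi$ is bounded.

Put $b=x/\|x\|$ and $\mathcal Jv=(vb^*+bv^*)/\sqrt2$. The derivative $D\psi$ agrees with $\mathcal J$ on the complex complement $x^\perp$, where both are isometries. Both maps vanish at $ib$. Also $D\psi(b)=\frac12\mathcal Jb$ and $\|\mathcal Jb\|_F^2=2$. Consequently

$$(D\psi)^T\mathcal J=\Pi,\qquad (\mathcal J^T\mathcal Jv,v)\le\|v\|^2+(v,b)^2.$$

Take the test field $T=\mathcal JY$, with $Y$ from Lemma 2.2. Let $p(x,y)$ be the joint density. Integration by parts in $x$ gives

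$$\mathbb E\big(\hat\psi-\psi,\ p^{-1}\mathrm{div}(Tp)\big)=\mathbb E\,\mathrm{tr}(\Pi Y)\ge2n-2.$$

Here $p^{-1}\mathrm{div}(Tp)=T\,\nabla\log p(y|x)+(\mathrm{div}\,T-2Tx/s)$. The first summand has conditional mean zero given $x$. By (2.8) and Cauchy-Schwarz,

$$\mathbb E\|\hat\psi-\psi\|_F^2\ge\frac{(2n-2)^2}{2\,\mathbb E\,\mathrm{tr}(TQT^T)+\mathbb E\|\mathrm{div}\,T-2Tx/s\|_F^2}. \tag{3.14}$$

Since $\mathrm{tr}(TQT^T)\le\mathrm{tr}(YQY)+4$, the first term of the denominator is at most $2n(1-\delta(\mathcal F))+8$.

Gaussian integration by parts bounds the second term by

$$\frac2s\,\mathbb E\|T\|_F^2+\sum_{j=1}^{2n}\mathbb E\|\partial_jT\|_F^2 .$$

We have $\|T\|_F^2\le Cn$. Also $\sum_j\|\partial_j\mathcal J\|_F^2\le Cn^2/\|x\|^2$, whose expectation is at most $Cn/s$.

It remains to differentiate $N=\sum h(z_k)f_kf_k^T$, where $h(\zeta)=\chi(|\zeta|^2)\zeta^2/|\zeta|^2$. Consider the Gram matrix of the matrices $f_kf_k^T/\|f_k\|$. It is the Hadamard product of the Gram matrix of $\mathcal F$ with a positive semidefinite matrix of unit diagonal, so its norm is at most one. The gradient of $h$ is bounded by $C/|\zeta|$ and vanishes for $|\zeta|^2<a_0$. Therefore

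$$\sum_j\mathbb E\|\partial_jN\|_F^2\le C\sum_k\ell_k^2\,\mathbb E\frac{1_{\{|z_k|^2\ge a_0\}}}{|z_k|^2}\le C\sum_k\ell_k\frac{\log(2+s\ell_k)}s\le Cn\frac{\log s}s.$$

These estimates also justify the integrations by parts. Substituting them in (3.14) gives (3.13). □

Define

$$\Lambda(\ell)=\ell+\frac1{r_*^2\ell}\quad\text{for }\ell\ge1/r_*,\qquad \Lambda(\ell)=2/r_*\quad\text{for }0\le\ell\le1/r_*.$$

This function is convex, nondecreasing and 1-Lipschitz. Moreover $\Lambda(1/r)=1/\bar r+\bar r/r_*^2$.

*Lemma 3.2:* As $r,s\to\infty$, every admissible frame with $m\le rn$ satisfies $\delta(\mathcal F)\ge(1-o(1))\Lambda(1/r)$, uniformly in $n$ and $\mathcal F$.

*Proof.* We claim that, uniformly in $\ell\in(0,1]$,

$$L(\ell)\ge\begin{cases}(1-o(1))\big(\ell+1/(r_*^2\ell)\big),&\ell\ge s^{-1/2},\\[2pt] c\log s/\sqrt s,&\ell<s^{-1/2}.\end{cases} \tag{3.15}$$

Put $a=s\ell$. In the first case $a\ge\sqrt s$. Then $\mathbb E\chi(aX)^2\to1$, and by (2.10),

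$$1-\mathbb Ew(aX)\sim\frac{\log a}{4a}\ge\frac{\log s}{8a}=\frac1{r_*^2\ell}.$$

For the second case, Lemma 2.1 and (2.10) give $1-\mathbb Ew(aX)\ge c\log(3+a)/(3+a)$ for all $a\ge0$. This proves (3.15). Since $r_*\log s/\sqrt s\to\infty$, we obtain $L\ge(1-o(1))\Lambda$ on $(0,1]$.

Write $\sum\ell_k=\tau n$, with $\tau\le1$. Then $\sum\ell_k^2/\sum\ell_k\ge\tau/r$. Jensen's inequality with weights proportional to $\ell_k$ gives

$$\delta(\mathcal F)\ge1-\tau+(1-o(1))\,\tau\Lambda(\tau/r).$$

Finally,

$$\tau\Lambda(\tau/r)\ge\Lambda(1/r)-(1-\tau)\big(\Lambda(1/r)+1/r\big),$$

and the last bracket tends to zero. □

## IV. Random Tight Frames

Let $U$ be a Haar distributed $m\times n$ complex matrix with orthonormal columns. It is the analysis operator of a random Parseval frame. "With high probability" means with probability tending to one as $n\to\infty$. If $\Psi$ is $K$-Lipschitz in the Frobenius norm, then [12, Theorem 5.17]

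$$\mathbb P\big(|\Psi(U)-\mathbb E\Psi(U)|>t\big)\le2e^{-cmt^2/K^2}. \tag{4.16}$$

The first lemma is a stability estimate, proved by the usual small-ball and net argument.

*Lemma 4.1:* Let $m/n\to r>4$. There is $c_r>0$ such that, with high probability,

$$\sum_k|\langle Hf_k,f_k\rangle|\ge c_r\|H\| \tag{4.17}$$

for every Hermitian $H$ with at most one positive and at most one negative eigenvalue.

*Proof.* For orthonormal $z,v\in\mathbb C^m$ put $\Theta(z,v)=\sum_k|\mathrm{Re}\,\overline{z_k}v_k|$. Let $\xi,\xi'$ be independent standard complex Gaussian vectors in $\mathbb C^m$. Gram-Schmidt gives

$$\xi=\|\xi\|z,\qquad \xi'=\alpha z+\alpha'v,\qquad \alpha'\ge0.$$

Here $(z,v)$ is a Haar pair independent of $(\|\xi\|,\alpha,\alpha')$.

For $0<\eta<1$, the event that $\|\xi\|,\alpha'\le2\sqrt m$ and $|\mathrm{Re}\,\alpha|\le\eta$ has probability at least $c\eta$. On this event, $\Theta(z,v)\le\eta$ implies $\sum|\mathrm{Re}\,\overline{\xi_k}\xi'_k|\le6m\eta$. The variables $\mathrm{Re}\,\overline{\xi_k}\xi'_k$ are independent with density $e^{-2|t|}\le1$. Hence

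$$\mathbb P\big(\Theta(z,v)\le\eta\big)\le C\eta^{-1}\frac{(12m\eta)^m}{m!}\le C\eta^{-1}(12e\eta)^m.$$

The orthonormal pairs in $\mathbb C^n$ have an $\eta/3$-net of size $(C/\eta)^{4n}$. Moving a pair by $\eta/3$ changes $\Theta(Ux,Uv)$ by at most $2\eta/3$. Since $r>4$, a small fixed $\eta$ gives $\Theta(Ux,Uv)\ge\eta/3$ for all orthonormal $x,v$, with high probability. This is (4.17) for traceless $H$, since such an $H$ is a multiple of $xv^*+vx^*$.

In general, the left side of (4.17) is a seminorm that lies between $|\mathrm{Tr}\,H|$ and the nuclear norm. Changing the smaller of the two eigenvalues by $|\mathrm{Tr}\,H|$ makes $H$ traceless and preserves $\|H\|$. So (4.17) holds with half the constant. □

Let $x\sim\mathbb C\mathcal N(0,sI)$. We say that a sequence of estimators has *precision* $\beta$ if, for every $\epsilon>0$, $d(\hat x,x)^2\le(2/\beta+\epsilon)n$ with high probability. A *block of gain $\lambda$ and redundancy $q$* is the frame with analysis operator $\sqrt\lambda\,U$, where $m=\lfloor qn\rfloor$.

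*Lemma 4.2:* One block of gain $\lambda$ and redundancy 5 yields an estimator of precision $c\lambda$.

*Proof.* Let $\hat x$ minimize $\|\sqrt y-\sqrt\lambda|U\hat x|\|$, with the operations taken entrywise. Then $\||U\hat x|-|Ux|\|\le2\|\mu\|/\sqrt\lambda$.

Choose the phase so that $\langle x,\hat x\rangle\ge0$. The matrix $H=xx^*-\hat x\hat x^*$ satisfies

$$\|H\|\ge\tfrac12\|x-\hat x\|\,\|x+\hat x\|\ge\tfrac14\,d(\hat x,x)(\|x\|+\|\hat x\|).$$

By Cauchy-Schwarz, the left side of (4.17) is at most $\||U\hat x|-|Ux|\|(\|x\|+\|\hat x\|)$. Thus $d(\hat x,x)^2\le C\|\mu\|^2/\lambda$ with high probability, and $\|\mu\|^2/n\to5$. □

The next lemma shows that a fresh block adds nearly its whole gain to the precision.

*Lemma 4.3:* Suppose an estimator has precision $\beta$. Add an independent block of gain $\lambda\le1$ and redundancy $q$, and put $a=\lambda s/q$. If the parameters vary so that $q,a,s\beta\to\infty$ and $\beta/\lambda\to0$, then there is an estimator of precision

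$$\beta+\lambda-(1+o(1))\lambda\left(\frac1q+\frac{\log a}{4a}\right)-C\frac{\lambda^2\log s}{s\beta^2}, \tag{4.18}$$

provided this number is positive. The limit $n\to\infty$ is taken first.

*Proof.* All estimates below hold with high probability. We omit terms that vanish, after normalization, as $n\to\infty$. The symbol $o(1)$ refers to the limit in the parameters.

*The update.* Let $b=\hat x/\|\hat x\|$ and $x_0=\sqrt{ns}\,b$. After a change of global phase,

$$x=\|x\|\cos\phi\;b+h,\qquad h\perp b,\qquad \|h\|=\|x\|\sin\phi\le d(\hat x,x),$$

with $0\le\phi\le\pi/2$. Since $\|x\|^2/n\to s$, we have $\|h\|^2/n\le2/\beta$ and $\phi^2\le C/(s\beta)$.

Put $z=\sqrt\lambda Ux$, $z^0=\sqrt\lambda Ux_0$, $\Delta=\sqrt\lambda Uh$ and $c_k=g'(z^0_k)$. Define

$$A:b^\perp\to\mathbb R^m,\qquad (Av)_k=\mathrm{Re}\,\overline{c_k}(Uv)_k,\qquad Q=A^TA.$$

Then $Q$ has the form (2.6) on the complex space $b^\perp$. The new data satisfy

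$$\sqrt{y_k}-g(z^0_k)=\sqrt\lambda(Ah)_k+\varepsilon_k+\eta_k,$$

where $\varepsilon_k=\sqrt{y_k}-g(z_k)$ and $\eta_k=g(z_k)-g(z_k^0)-\mathrm{Re}\,\overline{c_k}\Delta_k$.

Applying $\lambda^{-1/2}Q^{-1}A^T$ to the left side produces a vector $\hat h=h+h_1+h_2$. Here $h_1$ comes from $\varepsilon$ and $h_2$ from $\eta$. The new estimator is

$$x_0+\theta\hat h,\qquad \theta=\lambda/(\lambda+\beta).$$

The vectors $Ub$ and $Uh/\|h\|$ form a Haar pair. Hence empirical averages of continuous functions of $(z_k^0,\Delta_k,z_k)$ of at most quadratic growth converge, uniformly in $\phi$, to expectations under the law

$$z^0\sim\mathbb C\mathcal N(0,a),\qquad \Delta\sim\mathbb C\mathcal N(0,a\sin^2\phi)\text{ independent of }z^0,\qquad z=z^0\cos\phi+\Delta.$$

In particular, by Lemma 2.1 and (2.10),

$$\bar w:=\frac1m\sum_k|c_k|^2=1-(1+o(1))\frac{\log a}{2a}.$$

*The operator $Q$.* Condition on $Ub$. This fixes the $c_k$, and $U$ restricted to $b^\perp$ is a Haar isometry into $(Ub)^\perp$. For a unit vector $v\in b^\perp$, the quantity $(Qv,v)$ is a 2-Lipschitz function of $Uv$ with mean $\bar w/2+O(1/m)$. By (4.16) and a $1/4$-net,

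$$\|2Q-\bar wI\|\le Cq^{-1/2}. \tag{4.19}$$

The rows of $U$ restricted to $b^\perp$ have Beta distributed squared norms, which converge to $1/q$ uniformly. In the notation (2.7), this gives $\mathrm{Tr}(I-S)/n=1-\bar w$.

In an orthonormal basis $(b_j)$ of $b^\perp$, the entries of $M$ have moduli $|\sum_k\overline{c_k}^2(Ub_i)_k(Ub_j)_k|$. For $i\ne j$, conditioning also on $Ub_i$ bounds the second moment by $1/(m-2)$. For $i=j$, the sum has mean zero and second moment $O(1/m)$ by (4.16). Since $\|M\|_F$ is 2-Lipschitz in $U$, we conclude that $\|M\|_F^2/n\le1/q$.

Put $E=I-2Q$. By (4.19), $\|E\|=o(1)$. Its linear part $I-S$ is positive semidefinite and has norm at most $\|E\|$. Now use

$$\mathrm{tr}(I-E)^{-1}\le2n+\mathrm{tr}\,E+(1+o(1))\,\mathrm{tr}\,E^2,\qquad \mathrm{tr}\,E^2=2\|I-S\|_F^2+2\|M\|_F^2 .$$

This gives

$$\frac{\mathrm{tr}\,Q^{-1}}{4n}\le1+(1+o(1))\left(\frac1q+\frac{\log a}{2a}\right). \tag{4.20}$$

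*The noise term.* Condition on everything except the new noise. The $\varepsilon_k$ are independent and centered, with variances $\sigma^2(z_k)\le1/2$ and bounded fourth moments. Therefore $\|h_1\|^2$, $(h_1,h)$ and $(h_1,h_2)$ lie within $o(n)$ of their conditional means. The last two means are zero.

Let $p_k$ be the squared norm of the $k$-th column of $Q^{-1}A^T$. Then $\sum p_k=\mathrm{tr}\,Q^{-1}$ and $p_k\ge(4-o(1))|c_k|^2/q$. The conditional mean of $\lambda\|h_1\|^2$ is

$$\tfrac12\,\mathrm{tr}\,Q^{-1}-\sum_k\big(\tfrac12-\sigma^2(z_k)\big)p_k.$$

By Lemma 2.1, (2.10) and Cauchy-Schwarz,

$$\mathbb E\big[(1-2\sigma^2(z))|g'(z^0)|^2\big]=(1+o(1))\frac{\log a}{4a}-O(1/a).$$

Together with (4.20), this yields

$$\frac{\|h_1\|^2}n\le\frac2\lambda\left[1+(1+o(1))\left(\frac1q+\frac{\log a}{4a}\right)\right]. \tag{4.21}$$

*The linearization error.* By (2.9),

$$|\eta|\le\phi^2|z^0|+C|\Delta|\min\{1,|\Delta|/|z^0|\}.$$

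For a standard complex Gaussian $\zeta$ we have $\mathbb E\min\{1,t/|\zeta|\}^2\le Ct^2\log(3+1/t)$. It follows that

$$\mathbb E\eta^2\le Ca\phi^4\log(3/\phi),\qquad \mathbb E|g'(z)-g'(z^0)|^2\le C\phi^2\log(3/\phi).$$

Integrate by parts in $\Delta$, and then use that $z$ and $z^0$ are exchangeable:

$$\begin{aligned}\mathbb E\big[\eta\,\mathrm{Re}\,\overline{g'(z^0)}\Delta\big]&=\frac{a\sin^2\phi}2\,\mathbb E\,\mathrm{Re}\,\overline{g'(z^0)}\big(g'(z)-g'(z^0)\big)\\&=-\frac{a\sin^2\phi}4\,\mathbb E|g'(z)-g'(z^0)|^2.\end{aligned}$$

Put $R=\log s/(s\beta^2)$. Since $ma/\lambda=ns$, the last two displays show that $\|\eta\|^2/\lambda$ and $|(\eta,Ah)|/\sqrt\lambda$ are both at most $CnR$. By (4.19), $Q^{-1}=(2/\bar w)I+O(q^{-1/2})$ in operator norm. Hence

$$\frac{\|h_2\|^2}n\le CR,\qquad \frac{|(h_2,h)|}n\le CR+C\sqrt{\frac R{q\beta}}. \tag{4.22}$$

*The total error.* The squared error along $b$ is at most $ns\phi^4\le CnR$. The error in $b^\perp$ is $(1-\theta)h-\theta h_1-\theta h_2$. We have

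$$\frac{(1-\theta)^2}\beta+\frac{\theta^2}\lambda=\frac1{\lambda+\beta},\qquad (1-\theta)\sqrt{\frac R{q\beta}}\le R+\frac\beta{q\lambda^2}.$$

Since $\beta/\lambda\to0$, (4.21) and (4.22) bound the squared error, divided by $n$, by

$$\frac2{\lambda+\beta}+\frac{2+o(1)}\lambda\left(\frac1q+\frac{\log a}{4a}\right)+CR.$$

Taking reciprocals and using $1/(1+t)\ge1-t$ gives (4.18). □

## V. The Least Mean-Square Error

*Theorem 5.1:* Let $r$ and $s$ tend to infinity in any manner, with $r=\infty$ allowed. Then $\liminf_n\mathcal E_n(r,s)$ and $\limsup_n\mathcal E_n(r,s)$ both equal

$$2+(2+o(1))\left(\frac1{\bar r}+\frac{\bar r}{r_*^2}\right),\qquad r_*=\sqrt{\frac{8s}{\log s}},\quad \bar r=\min(r,r_*).$$

This value is attained by Parseval frames of redundancy at most $\bar r$.

*Proof.* The lower bound follows from Theorem 3.1 and Lemma 3.2, because $\log s/s=o(1/r_*)$ and $\Lambda(1/r)\ge2/r_*$.

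For the upper bound we may assume $r\le r_*$, so that $\log s/s\le8/r^2$. Take four independent blocks with the following gains and redundancies:

| $j$ | $\lambda_j$ | $q_j$ |
|---|---|---|
| 0 | $r^{-6/5}$ | $5$ |
| 1 | $r^{-4/5}$ | $r^{4/5}$ |
| 2 | $r^{-2/5}$ | $r^{4/5}$ |
| 3 | $1-\lambda_0-\lambda_1-\lambda_2$ | $r-5-2r^{4/5}$ |

Their union is a Parseval frame with at most $rn$ vectors. Lemma 4.2 gives precision $\beta_0=c\lambda_0$, and $s\beta_0\to\infty$.

Apply Lemma 4.3 to blocks 1, 2 and 3 in turn, obtaining precisions $\beta_1,\beta_2,\beta_3$. In each case $a_j=\lambda_js/q_j\to\infty$. Inductively $\beta_{j-1}\asymp\lambda_{j-1}$, so $\beta_{j-1}/\lambda_j\to0$ and the last term of (4.18) is

$$O(r^{4/5}\log s/s)=O(r^{-6/5}).$$

For $j=1,2$ the other two losses are also $O(r^{-6/5})$, since

$$\frac{\lambda_j}{q_j}\le r^{-6/5},\qquad \frac{\lambda_j\log a_j}{a_j}\le\frac{q_j\log s}s.$$

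The gain of block 0 is of the same order. Consequently

$$\beta_3\ge1-(1+o(1))\left(\frac1r+\frac{r\log(s/r)}{4s}\right).$$

Because $r^2/s\to0$,

$$\frac{r\log(s/r)}{4s}-\frac r{r_*^2}=\frac r{4s}\log\frac{\sqrt s}r=o(1/r).$$

Thus $2/\beta_3\le2+(2+o(1))(1/r+r/r_*^2)$.

Project the estimator onto the ball of radius $2\sqrt{ns}$. With high probability this changes nothing, and it makes $d(\hat x,x)^2/n$ uniformly integrable. The bound therefore holds in expectation over the signal, the noise and the frame. Hence it holds for some realization of the frame. □

The lower bound also shows what an optimal frame must look like.

*Corollary 5.2:* Suppose that, for each $s$, a sequence of admissible frames and estimators satisfies

$$\limsup_n\frac{\mathbb E\,d(\hat x,x)^2}{n\rho^2}\le2+(1+o(1))\sqrt{\frac{2\log s}s}\qquad(s\to\infty).$$

Then for every $\epsilon>0$,

$$\lim_{s\to\infty}\ \liminf_n\ \frac1n\sum_{k:\,|r_*\ell_k-1|\le\epsilon}\ell_k=1 .$$

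*Proof.* Theorem 3.1 gives $\limsup_n\delta(\mathcal F)\le(2+o(1))/r_*$. By (3.12), $\delta(\mathcal F)$ is an average of the numbers $L(\ell_k)$, with weights $\ell_k/n$, and of the number 1, with the remaining weight.

By (3.15), all these numbers are at least $(2-o(1))/r_*$. The number 1, and each $L(\ell_k)$ with $|r_*\ell_k-1|>\epsilon$, is at least $(2+c_\epsilon)/r_*$ for some $c_\epsilon>0$. Their total weight must therefore tend to zero. □

## VI. The Cramer-Rao Lower Bound at Fixed Redundancy

We now fix the redundancy and consider the least favorable signal. Suppose all $z_k\ne0$. By (2.8) and Lemma 2.1, $\rho^2\mathbb I(x)/2$ converges, as $\rho\to0$, to the operator $Q_u$ given by (2.6) with $c_k=u_k$. Define

$$\kappa(x)=\frac1{2n}\,\mathrm{tr}\,Q_u^\dagger,$$

with $\kappa(x)=\infty$ if the rank of $Q_u$ is less than $2n-1$. This is the small-noise limit of the CRLB in [2, Theorem 5.1], with reference vector $x/\|x\|$, divided by $n\rho^2$. Suprema below run over signals with nonzero coefficients. In particular they are taken after the limit $\rho\to0$.

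*Theorem 6.1:*

1. Every admissible frame with $m\ge2n$ satisfies, for standard complex Gaussian $x$,
$$\sup_x\kappa(x)\ge\mathbb E\,\kappa(x)\ge2\Big(1-\frac1n\Big)^2\frac m{m-n}.$$
2. If $m/n\to r>4$ and $\epsilon>0$, a Haar Parseval frame satisfies, with high probability,
$$\sup_x\kappa(x)\le\frac{2(r-1)}{r-2}+\epsilon.$$
3. If $m/n\to r<4$, then for large $n$ every frame has $\sup_x\kappa(x)=\infty$.

*Proof.* 1) Apply Lemma 2.2 with $\chi=\omega=1$. When $\kappa(x)<\infty$, the range of $Q_u$ is that of $\Pi$. Cauchy-Schwarz then gives

$$(2n-2)^2\le(\mathrm{tr}\,\Pi Y)^2\le\mathrm{tr}\,Q_u^\dagger\cdot\mathrm{tr}(YQ_uY).$$

If $\sum\ell_k=\tau n$, the right side of (2.11) is at most $\tau n-\tau^2n^2/m$. This is at most $n-n^2/m$, because $\tau\le1$ and $m\ge2n$. Jensen's inequality finishes the proof.

2) First fix an arbitrary $u\in\mathbb T^m$, independent of $U$. The matrix $M$ in (2.7) is then distributed as the $n\times n$ corner of an $m\times m$ matrix from the circular orthogonal ensemble. By [6, Section II.A], the eigenvalues $T_j\in(0,1)$ of $I-MM^*$ have joint density

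$$p(T)\propto\prod_{i<j}|T_i-T_j|\prod_jT_j^{\alpha},\qquad \alpha=\frac{m-2n-1}2.$$

Integrating $\sum_j\partial_j[(1-T_j)p]$ over the cube gives $\alpha\,\mathbb E\sum_j(T_j^{-1}-1)=n(n+1)/2$. The eigenvalues of $Q_u$ are $\frac12(1\pm\sqrt{1-T_j})$. Hence

$$\mathbb E\,\frac{\mathrm{tr}\,Q_u^{-1}}{2n}=\frac2n\,\mathbb E\sum_jT_j^{-1}=\frac{2(m-n)}{m-2n-1}. \tag{6.23}$$

For $t>0$ put $\Psi_t(U,u)=\frac1{2n}\mathrm{tr}(Q_u+t)^{-1}$. Its mean is at most (6.23). It is $Ct^{-2}n^{-1/2}$-Lipschitz in $U$, and $2t^{-2}$-Lipschitz in $u$ for the maximum norm.

By (4.16), a fixed deviation has probability $e^{-c'mn}$, while a net of $\mathbb T^m$ of fixed mesh has only $e^{O(m)}$ points. So with high probability

$$\sup_u\Psi_t(U,u)\le\frac{2(r-1)}{r-2}+\frac\epsilon2.$$

Now let $u$ be the phases of a unit signal $x$. Then $Q_ux=x$ and $Q_u(ix)=0$. For a unit vector $v\perp x$, apply (4.17) to $H=xv^*+vx^*$:

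$$c_r\le2\sum_k|z_k|\,\big|\mathrm{Re}\,\overline{u_k}\langle v,f_k\rangle\big|\le2(Q_uv,v)^{1/2}.$$

Thus the remaining eigenvalues of $Q_u$ are at least $c_r^2/4$, simultaneously for all $x$. Since $\lambda^{-1}\le(\lambda+t)^{-1}+t\lambda^{-2}$, we get $\kappa(x)\le\Psi_t(U,u)+C_rt$, where $C_r$ depends only on $r$. Choose $t$ small.

3) A frame with $m<4n-2\log_2n-3$ is not phase retrievable [9]. So there are linearly independent $x_1,x_2$ with equal coefficient magnitudes.

Put $v=x_1+x_2$ and $v'=i(x_1-x_2)$. Each product $\langle v,f_k\rangle\overline{\langle v',f_k\rangle}$ is real. For a suitable real $t$, the coefficients of $x_0=v+tv'$ vanish only where those of both $v$ and $v'$ vanish. As $x\to x_0$ through signals with nonzero coefficients, $Q_u$ tends to zero on the real plane spanned by $iv$ and $iv'$. Hence $\kappa(x)\to\infty$. □

As $n\to\infty$, the ratio of the bounds in parts 2 and 1 tends to $(r-1)^2/(r(r-2))$. This is less than $9/8$ for every $r>4$.

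## VII. Conclusion

We determined the least mean-square error in the model (1.1), over all admissible frames and all estimators, to second order at high SNR for white Gaussian signals of large dimension. Losing the phases costs a factor $2+(1+o(1))\sqrt{2\log s/s}$, and the optimal redundancy is asymptotic to $\sqrt{8s/\log s}$. At fixed redundancy above four, random Parseval frames are asymptotically within a factor $9/8$ of the best worst-case small-noise CRLB. Whether they are exactly optimal there remains open.
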